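# MINIMAX RATES FOR SIMULTANEOUS ROBUST REGRESSION AND SCALE CURVES

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where the unknown design density is bounded away from zero and infinity. Define a regression curve and a scale curve as the simultaneous $M$-functional of location and scale of the conditional law, for bounded Lipschitz scores of the usual shape. We assume that the estimating equations are strongly monotone and have Hölder smoothness $\gamma\in[1,2]$ in the parameter. One curve, of known smoothness $\alpha$, is to be estimated at a point, and the other has known smoothness $\beta$. Apart from this the conditional law depends on $x$ arbitrarily. We construct an estimator with error $O(n^{-\rho})$, where

$$\rho=\min\Big\{\frac{\alpha}{2\alpha+d},\ \frac{\gamma\beta}{2\beta+d},\ \frac{1+(\beta\vee1)}{2+d/\alpha+d/(\beta\wedge1)}\Big\}.$$

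We prove that $\rho$ is the minimax exponent if $\gamma=2$, and for every $\gamma$ if both scores are piecewise smooth with corners away from the origin, as Huber's are. For Huber's scores under $x$-dependent gross errors, the rougher curve therefore determines the exponent for both, even if the other curve is known to be constant.

*Key words and phrases.* Robust curve estimation, simultaneous $M$-estimation, local estimating equations, nuisance curve, minimax rate.

## 1. Introduction

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, and write $F_x$ for the law of $Y$ given $X=x$. Given bounded scores $\psi,\chi$ and $\vartheta=(t,s)$, put

$$\Psi(y,\vartheta)=\begin{pmatrix}\psi((y-t)/s)\\ \chi((y-t)/s)\end{pmatrix},\qquad T(F;\vartheta)=\int\Psi(y,\vartheta)\,F(dy).$$

Härdle and Tsybakov (1988) defined the regression curve $m$ and the scale curve $\sigma$ by

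$$T(F_x;m(x),\sigma(x))=0. \tag{1.1}$$

The standard example is the pair of Huber (1981),

$$\psi(u)=(-k)\vee(u\wedge k),\qquad \chi(u)=\tfrac12\{(u^2\wedge k'^2)-b\}. \tag{1.2}$$

The case $k=k'$ is known as Proposal 2.

For Lipschitz curves in a location–scale model with one symmetric error law, Härdle and Tsybakov showed that robustness costs nothing in rate or in bias. They also observed that (1.1) defines a wider class of regression curves than the conditional mean does. We ask whether robustness is still free in that wider class.

A conditional mean of smoothness $\alpha$ can be estimated at the rate $n^{-\alpha/(2\alpha+d)}$ of Stone (1980), whatever the bounded variance function may be. For symmetric $F_x$ the scale is again harmless, because the first equation in (1.1) then holds at every $s$. Robust methods, however, are meant for data that depart from the model, and a small asymmetric contamination couples the two equations.

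We determine the price of this coupling. Let the curve of interest have smoothness $\alpha$ and the other curve smoothness $\beta$. Let $\vartheta\mapsto T(F_x;\vartheta)$ be strongly monotone and have smoothness $\gamma\in[1,2]$. Three exponents compete:

$$\rho_1=\frac1{2+d/\alpha},\qquad \rho_2=\frac{\gamma\beta}{2\beta+d},\qquad \rho_3=\frac{1+(\beta\vee1)}{2+d/\alpha+d/(\beta\wedge1)}. \tag{1.3}$$

The first is Stone's. The second measures the remainder left when (1.1) is linearized at a pilot estimate. The third measures the cost of eliminating the nuisance curve from the linearized equations, whose coefficients are unknown and irregular in $x$.

Theorem 1 attains the smallest of the three exponents. Theorem 2 shows that it cannot be improved if $\gamma=2$, or if both scores are piecewise smooth with corners away from zero. For such scores the linearization remainder is thus a limit for all estimators, and no bias correction of higher order removes it. The lower bounds already hold in arbitrarily small gross-error neighborhoods of the normal law.

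Several authors have studied adaptation to the error law in heteroscedastic regression; see Chichignoud and Lederer (2014), Jin, Su and Xiao (2015) and Young, Shah and Samworth (2026). Curves defined by general conditional equations were treated by Carroll, Ruppert and Welsh (1998) and Athey, Tibshirani and Wager (2019), under smoothness assumptions in $x$ on the equations themselves. The influence of a rough mean on variance estimation was analyzed by Hall and Carroll (1989), Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020).

The closest results concern equations that are linear or quadratic in the nuisance curve. For treatment effects with smoothness at most one, the exponent $\rho_3$ occurs in Gao and Han (2020). Higher smoothness is treated by Kennedy, Balakrishnan, Robins and Wasserman (2024) and, under rough designs, by Hou and Li (2026). We claim no novelty for $\rho_3$ in linear problems. Our estimator uses the close pairs of Robins, Li, Tchetgen and van der Vaart (2008), and the two spatial scales of Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026). Our proof of Theorem 2(iii) takes from Aronow and Lopatto the idea of combining a random design density with truncated cardinal polynomials, and carries it over to nonlinear equations.

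The bound $\rho_2$ has no counterpart in those problems. Its proof starts from moment matching, as used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). One would like the nuisance curve to take its values in two interlacing grids under the two hypotheses. Continuity forbids this, because the curve passes through all intermediate values, and (1.1) must hold there too. We overcome the difficulty with overlapping bumps whose amplitudes are algebraically independent.

Some questions remain. Our estimator uses $\alpha$ and $\beta$. In part of the parameter range the bounds agree in the exponent only. We do not know whether Theorem 2(iii) persists when the design density is known.

## 2. Minimax rates for the regression and scale curve

Let $\varphi$ be the standard normal density. We identify measures with their densities.

**(A1)** The function $\psi$ is odd and nondecreasing. The function $\chi$ is even and nondecreasing on $[0,\infty)$, and $\int\chi\varphi=0$. Both are bounded, nonconstant and Lipschitz, and $u\psi'(u)$, $u\chi'(u)$ are essentially bounded.

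Fix compact rectangles $\Theta_0,\Theta\subset\mathbb R\times(0,\infty)$ with $(0,1)\in\operatorname{int}\Theta_0$ and $\Theta_0\subset\operatorname{int}\Theta$. By (A1), $\Psi(y,\cdot)$ is Lipschitz on $\Theta$, uniformly in $y$.

Fix $\kappa,M>0$ and $\gamma\in[1,2]$. Let $\mathcal F_\gamma$ consist of the laws $F$ for which $T(F;\cdot)$ has a zero in $\Theta_0$ and, for all $\vartheta,\vartheta'\in\Theta$,

$$\langle T(F;\vartheta)-T(F;\vartheta'),\,\vartheta'-\vartheta\rangle\ge\kappa|\vartheta-\vartheta'|^2, \tag{2.1}$$

$$\|\nabla T(F;\vartheta)-\nabla T(F;\vartheta')\|\le M|\vartheta-\vartheta'|^{\gamma-1}. \tag{2.2}$$

For $\gamma=1$, differentiability and (2.2) are not required. By (2.1) the zero is unique.

For scores such that $\Psi$ has bounded second derivatives in $\vartheta$, every $F$ satisfies (2.2) with $\gamma=2$ and a suitable $M$. For the scores (1.2), condition (2.2) holds with a suitable $M$ when the distribution function of $F$ is Hölder continuous of order $\gamma-1$.

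**(A2)** The law $\varphi$ satisfies (2.1) and (2.2) with the constants $2\kappa$ and $M/2$.

The matrix $-\nabla T(\varphi;0,1)$ is diagonal with positive entries. Hence (A2) holds under (A1) whenever $\Theta$ and $\kappa$ are small and $M$ is large. For Proposal 2 the rectangle $\Theta$ may be arbitrary. Indeed, with $U=(Y-t)/s$, the matrix
$$-\nabla T(\varphi;\vartheta)=s^{-1}E\big[I(|U|<k)(1,U)^\top(1,U)\big]$$
is positive definite for every $\vartheta$.

Let $\Sigma(\alpha,L)$ be the class of functions on $[0,1]^d$ whose derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$. Let $\Sigma(\infty,L)$ be the class of constants.

Call one of the curves $m,\sigma$ the *target* $\theta$, and the other the *nuisance* $\nu$. Both choices are allowed throughout. Fix $0<\alpha\le\infty$, $0<\beta<\infty$, $L>0$ and $0<f_-<1<f_+$. The model $\mathcal P$ consists of the laws of $(X,Y)$ such that

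- $X$ has a density $f$ on $[0,1]^d$ with $f_-\le f\le f_+$;
- $F_x\in\mathcal F_\gamma$ for every $x$;
- $\theta\in\Sigma(\alpha,L)$ and $\nu\in\Sigma(\beta,L)$.

For a fixed $x_0\in[0,1]^d$ put

$$R_n=\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta(x_0)|,\qquad \rho=\min(\rho_1,\rho_2,\rho_3).$$

**THEOREM 1.** *Under (A1) and (A2), $R_n\le Cn^{-\rho}$.*

One of the lower bounds needs a further condition, which the scores (1.2) satisfy.

**(A3)** The functions $\psi$ and $\chi$ consist of finitely many pieces, each $C^\infty$ up to its endpoints. Each of $\psi'$ and $\chi'$ has a jump in $(0,\infty)$.

**THEOREM 2.** *Assume (A1) and (A2), and let $\eta>0$ and $0<\varepsilon<1$. There is $c>0$ such that, for large $n$:*

(i) $R_n\ge cn^{-\rho_1}$;

(ii) *$R_n\ge cn^{-\rho_2-\eta}$ if (A3) holds;*

(iii) *$R_n\ge cn^{-\rho_3-\eta}$, where $\eta=0$ is allowed if $\beta\le1$.*

*These bounds remain true if every $F_x$ is required to have the form $(1-\varepsilon)\varphi+\varepsilon G_x$ with a probability law $G_x$. In (i) and (ii) the design may be known to be uniform. In (ii) the target may be known to be constant.*

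The number $\rho_3$ is a weighted mean of $\rho_1$ and $\beta/d$, with weights $2+d/\alpha$ and $d/(\beta\wedge1)$. Therefore

$$\rho_3<\rho_1\iff\beta/d<\rho_1\iff\beta/d<\rho_3. \tag{2.3}$$

**COROLLARY 1.** *Assume (A1), (A2), and either $\gamma=2$ or (A3). Then*

$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\rho .$$

*Moreover, $R_n\asymp n^{-\rho_1}$ if and only if $\beta\min(1,\gamma-2\rho_1)\ge d\rho_1$. In particular, a constant target is estimable at the rate $n^{-1/2}$ if and only if $(\gamma-1)\beta\ge d/2$.*

PROOF. For the limit, it remains to show that $\rho_2\ge\min(\rho_1,\rho_3)$ when $\gamma=2$. If $\beta/d\ge\rho_1$, then $\rho_2\ge2/(2+1/\rho_1)\ge\rho_1$. If $\beta\le1$, then $\rho_3\le2/(2+d/\beta)=\rho_2$. In the remaining case $1<\beta<d/2$, and $\rho_3\le(1+\beta)/(2+d)\le\rho_2$.

By (2.3), the stated condition on $\beta$ is equivalent to $\rho=\rho_1$. □

**COROLLARY 2.** *Assume (A1)–(A3) and $\gamma=1$. Then the minimax exponent is*

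$$\frac{\alpha\wedge\beta}{2(\alpha\wedge\beta)+d}.$$

*For every sufficiently small $\varepsilon>0$, the same holds with $\mathcal F_1$ replaced by the set of all laws $(1-\varepsilon)\varphi+\varepsilon G$.*

PROOF. The first claim follows from $\rho_3\ge\min(\rho_1,\beta/d)\ge\min(\rho_1,\rho_2)$.

Contamination changes $T(\varphi;\cdot)$ by a function whose supremum and Lipschitz constant are $O(\varepsilon)$. For small $\varepsilon$, condition (2.1) therefore persists, and $T$ points inward on a small circle about $(0,1)$. It has a zero inside that circle by Brouwer's theorem. So the neighborhood lies in $\mathcal F_1$, and both theorems apply. □

## 3. Preliminary lemmas

From now on we center $\vartheta$ at $(0,1)$ and order its coordinates as $(\theta,\nu)$. The components of $\Psi$ are ordered accordingly. The letters $c,C$ denote positive constants not depending on $n$, and $n$ is assumed large.

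**LEMMA 1.** *Let $\beta\le\alpha$ and $a_n=n^{-\beta/(2\beta+d)}$. There is a $\Theta_0$-valued estimator with $E|\hat\vartheta(x)-\vartheta(x)|^2\le Ca_n^2$, uniformly over $x$ and $\mathcal P$.*

PROOF. Partition $[0,1]^d$ into cubes $Q$ with side of order $n^{-1/(2\beta+d)}$. Let $\mathbf v(x)$ be the vector of monomials of degree less than $\beta$ in the rescaled coordinates of $Q$. Let $\mathcal K$ be the compact set of matrices $\mathbf a$ such that $\mathbf a\mathbf v(x)\in\Theta$ on $Q$. Put

$$S_n(\mathbf a)=\frac1{n|Q|}\sum_{X_i\in Q}\Psi(Y_i,\mathbf a\mathbf v(X_i))\,\mathbf v(X_i)^\top,\qquad S=ES_n,$$

and let $\hat{\mathbf a}$ minimize $|S_n|$ on $\mathcal K$.

The Taylor coefficients $\mathbf a^*$ of $\vartheta(\cdot)$ belong to $\mathcal K$, and $|S(\mathbf a^*)|\le Ca_n$. By (2.1),
$$\langle S(\mathbf a)-S(\mathbf a^*),\mathbf a^*-\mathbf a\rangle\ge c|\mathbf a-\mathbf a^*|^2.$$
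Hence $|\hat{\mathbf a}-\mathbf a^*|\le C(a_n+\sup_{\mathcal K}|S_n-S|)$.

The summands are bounded by $CI_Q$ and are Lipschitz in $\mathbf a$ with constant $CI_Q$. For such a finite-dimensional class, the maximal inequality of van der Vaart and Wellner [(1996), Theorem 2.14.1] gives $E\sup_{\mathcal K}|S_n-S|^2\le C/(n|Q|)\le Ca_n^2$. Finally, project $\hat{\mathbf a}\mathbf v(x)$ onto $\Theta_0$. □

**LEMMA 2.** (a) *There are $e_1,\dots,e_4\in C_c^\infty(\mathbb R)$ such that, for $a=1,2$,*

$$\int e_a=0,\qquad T(e_a;0)=\mathbf 1_a,\qquad T(e_{2+a};0)=0,\qquad\partial_\nu T(e_{2+a};0)=\mathbf 1_a,$$

*where $\mathbf 1_a$ is the $a$th unit vector.*

(b) *Let $g\in C^\infty$ be supported in a fixed compact interval, with $\varphi+g\ge0$. If $\|g\|_1$ and $\|g\|_1^{2-\gamma}\|g'\|_1^{\gamma-1}$ are small enough, then $(\varphi+g)/(1+\int g)$ satisfies (2.1) and (2.2).*

PROOF. (a) The functions $1,\psi,\chi$ are linearly independent, which gives $e_1,e_2$. For $e_3,e_4$ we need linear independence of the four components of $\Psi(\cdot,0)$ and $\partial_\nu\Psi(\cdot,0)$. We treat odd and even parts separately.

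If $\nu$ is the scale, a relation between $\psi$ and $y\psi'$, or between $\chi$ and $y\chi'$, makes that score a multiple of a power on $(0,\infty)$. This contradicts (A1). If $\nu$ is the location, a relation would link $\psi$ with $\chi'$, or $\chi$ with $\psi'$. This is impossible, because the derivatives are integrable and nonzero, while $\psi(\infty)>0$ and $\chi(\infty)>0$.

(b) Differentiate once under the integral sign, substitute $y=t+su$, and differentiate again. This gives $\|\nabla T(g;\cdot)\|\le C\|g\|_1$ and $\|\nabla^2T(g;\cdot)\|\le C\|g'\|_1$. Interpolate between these bounds and use (A2). □

Write $e=(e_1,e_2)$, and let $\mathbf E(\vartheta)$ be the matrix with columns $T(e_a;\vartheta)$, $a=1,2$. It is $C^\infty$ and invertible near $0$. For a finite signed measure $G$ define

$$\Pi_\vartheta G=G-e\cdot\mathbf E(\vartheta)^{-1}T(G;\vartheta). \tag{3.1}$$

Then $T(\Pi_\vartheta G;\vartheta)=0$, and $\Pi_\vartheta G$ has the same mass as $G$.

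**LEMMA 3.** *Let $S^1,\dots,S^N$ be disjoint finite sets of reals whose union is algebraically independent over $\mathbb Q$. There is $\delta\in(0,1)$ with the following property. For every $w\in[0,1]^N$ with $\max_lw_l=1$, there are an index $i$ and a set $E\subset S^i$ with $|E|\le2N$ such that, for $u,u'\in\prod_lS^l$,*

$$|w\cdot(u-u')|\le\delta\quad\Longrightarrow\quad u_i=u_i'\ \text{ or }\ \{u_i,u_i'\}\subset E. \tag{3.2}$$

*The pair $(i,E)$ can be chosen as a Borel function of $w$.*

PROOF. Fix $w$. The differences $u-u'$ orthogonal to $w$ span a space of dimension less than $N$. Select fewer than $N$ pairs $(u,u')$ whose differences span it, and let $E^l$ be the set of their $l$th coordinates.

There is a nonzero vector $w'$ orthogonal to this space, with entries in the field generated by $\bigcup_lE^l$. Take $i$ with $w_i'\ne0$, and put $E=E^i$. If $w\cdot(u-u')=0$, then

$$u_i=u_i'-\sum_{l\ne i}(w_l'/w_i')(u_l-u_l').$$

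If $u_i\ne u_i'$ and $u_i\notin E$, this expresses $u_i$ rationally through the other numbers, which is a contradiction. The same applies to $u_i'$.

The finitely many remaining pairs satisfy $|\tilde w\cdot(u-u')|>\delta_w>0$ for all $\tilde w$ near $w$. So (3.2) holds on a neighborhood of $w$, with the same $(i,E)$. A finite subcover completes the proof. □

For a function on $([-1,1]^d)^k$, let $\|\cdot\|_\otimes$ be the infimum of $\sum_q|c_q|$ over its representations $\sum_qc_q\prod_{l=1}^kw_{ql}(z_l)$ with real Borel functions $|w_{ql}|\le1$. This norm is submultiplicative. For distinct points $z_1,\dots,z_k$, the polynomial

$$\mathcal C(z)=\prod_{l=2}^k\frac{\langle z-z_l,\,z_1-z_l\rangle}{|z_1-z_l|^2}$$

equals one at $z_1$ and zero at the other points. The next lemma is a first-order version of an estimate of Aronow and Lopatto (2026).

**LEMMA 4.** *Let $k\le K$, $0<\tau\le1/2$ and $\Lambda=1+\log(1/\tau)$. There is a function $\xi_k(z_1;z_2,\dots,z_k)\in[0,1]$, symmetric in $z_2,\dots,z_k$ and with $\xi_1=1$, such that:*

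- *each coefficient of the polynomial $\xi_k\mathcal C$ has norm $\|\cdot\|_\otimes$ at most $C\Lambda^K/\tau$;*
- *the set $\{\xi_k\ne1\}$ has Lebesgue measure at most $C\tau^d\Lambda^K$.*

*Here $C$ depends only on $K$ and $d$.*

PROOF. Take a smooth $\varrho\ge0$, supported in an annulus, with $\sum_{q\ge0}\varrho(2^qv)=1$ for $0<|v|\le2\sqrt d$. Put

$$\xi_k=\sum_{q_2+\dots+q_k\le\log_2(1/\tau)}\ \prod_{l=2}^k\varrho(2^{q_l}(z_1-z_l)).$$

We have $\varrho(2^qv)v/|v|^2=2^qg(2^qv)$ for a fixed $g\in C_c^\infty$. On a fixed large torus, the absolute values of the Fourier coefficients of this function sum to at most $C2^q$. With $v=z_1-z_l$, the function therefore has norm $\|\cdot\|_\otimes\le C2^q$. Multiplying over $l$ and summing the $O(\Lambda^K)$ terms gives the first bound.

Up to a null set, $\{\xi_k\ne1\}$ is covered by the supports of the omitted terms. These have measure at most $C2^{-d(q_2+\dots+q_k)}$, and summation gives the second bound. □

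**LEMMA 5.** *Let $\Omega$ be a ball in a normed space, and let $\omega'$ lie in a fixed concentric ball. On polynomials $\Gamma$ of a fixed maximal degree, the functionals $\partial_v\Gamma(\omega')$ and $\partial_v\partial_{v'}\Gamma(\omega')$ are integrals with respect to finitely supported signed measures on $\Omega$. Their variation norms are at most $C\|v\|$ and $C\|v\|\|v'\|$, where $C$ depends only on the degree and the two radii.*

PROOF. Let $\omega^\circ$ be the center, and assume that $v,v'$ are unit vectors. The function
$$(s_0,s_1,s_2)\mapsto\Gamma(\omega^\circ+s_0(\omega'-\omega^\circ)+s_1v+s_2v')$$
is a polynomial of bounded degree. Apply Lagrange interpolation on a fixed grid that is small enough for the arguments to lie in $\Omega$. Then differentiate the interpolation formula at $(1,0,0)$. □

## 4. Proof of Theorem 1

If $\beta>\alpha$, replacing $\beta$ by $\alpha$ and increasing $L$ enlarges the model and leaves $\rho=\rho_1$ unchanged. So let $\beta\le\alpha$. For $\gamma=1$ the theorem follows from Lemma 1. Assume $\gamma>1$.

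*Linearization.* Compute $\hat\vartheta$ from half of the sample, and condition on that half. For each remaining observation, let $J$ be the matrix with columns

$$a_n^{-1}\{\Psi(Y,\hat\vartheta(X))-\Psi(Y,\hat\vartheta(X)+a_n\mathbf 1_a)\},\qquad a=1,2,$$

and let $Z=\Psi(Y,\hat\vartheta(X))+J\hat\vartheta(X)$. Both are bounded. Write $\bar J(x),\bar Z(x)$ for their means given $X=x$.

By (2.2), $\bar J(x)=-\nabla T(F_x;\hat\vartheta(x))+O(a_n^{\gamma-1})$. By (2.1), the symmetric part of $\bar J(x)$ is therefore at least $\kappa/2$ times the identity. Taylor's formula gives

$$\bar Z=\bar J\vartheta+R,\qquad |R(x)|\le C\big(|\hat\vartheta(x)-\vartheta(x)|^\gamma+a_n^\gamma\big). \tag{4.1}$$

By Lemma 1, the unconditional mean of $|R(x)|$ is at most $Cn^{-\rho_2}$.

*Elimination of the nuisance curve.* Take a cube $W\subset[0,1]^d$ of side $h$ containing $x_0$. If $\alpha=\infty$, take $h=1$ and read $h^\alpha$ as $0$. Divide $W$ into blocks $Q$ of side $\ell\asymp n^{-1/d}$. Divide each block into cells $I$ of side $\delta\le\ell$, with centers $x_I$. Our choices will satisfy $h/\ell\to\infty$. For a set $B$ write $\langle g\rangle_B=|B|^{-1}\int_Bgf$.

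With $\mathbf v$ as in Lemma 1, let $\vartheta_Q$ be the $\mathbb R^2$-valued polynomial of degree less than $\beta$ that solves

$$\langle(\bar Z-\bar J\vartheta_Q)\mathbf v^\top\rangle_Q=0.$$

The matrix $G_Q=\langle\mathbf v\mathbf v^\top\otimes\bar J\rangle_Q$ of this system is bounded and has uniformly positive definite symmetric part. Thus $\|G_Q^{-1}\|\le C$ and $c\le\det G_Q\le C$.

By (4.1), the coefficients of $\vartheta_Q$ differ from the Taylor coefficients of $\vartheta$ by $O(\ell^\beta+\langle|R|\rangle_Q)$. If $\beta>1$, the Taylor remainder has gradient $O(\ell^{\beta-1})$. If $\beta\le1$, then $\vartheta_Q$ is constant. In both cases, for $x\in I\subset Q$,

$$|(\vartheta-\vartheta_Q)(x)-(\vartheta-\vartheta_Q)(x_I)|\le C\big(b_n+\langle|R|\rangle_Q\big),\qquad b_n=\ell^\beta(\delta/\ell)^{\beta\wedge1}. \tag{4.2}$$

Let adj denote the adjugate and $[\cdot]_1$ the first coordinate. Define

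$$D_I=\det G_Q\,\det\langle\bar J\rangle_I,\qquad U_I=\det G_Q\,\Big[\operatorname{adj}\langle\bar J\rangle_I\ \big\langle\bar Z-\bar J\{\vartheta_Q-\vartheta_Q(x_I)\}\big\rangle_I\Big]_1 .$$

Then $c\le D_I\le C$, and (4.1) and (4.2) give

$$|U_I-D_I\theta(x_I)|\le C\big(b_n+\langle|R|\rangle_Q+\langle|R|\rangle_I\big). \tag{4.3}$$

*Unbiased estimation.* Let $q$ be the order of $G_Q$. By Cramer's rule, $D_I$ and $U_I$ are sums of a bounded number of products, with known bounded coefficients. Each product has $q$ factors that are averages over $Q$, and exactly two that are averages over $I$. Every factor has the form $|B|^{-1}E[I_B(X)g(X,Y)]$, with $g$ known and bounded.

From the remaining observations extract $q+2$ independent Poisson samples of mean size $n'=n/(4q+8)$. There are enough observations except with exponentially small probability. That event is negligible, because the final estimator is bounded.

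Estimate the $i$th factor of each product from the $i$th sample by $(n'|B|)^{-1}\sum I_B(X)g(X,Y)$. This estimate is unbiased, with second moment at most $C(1+1/(n|B|))$. We obtain unbiased estimators $\hat D_I,\hat U_I$.

Consider an average of the $\hat U_I$, or of the $\hat D_I$, over all cells with bounded weights. Within a block, each product contributes a term $\xi\cdot\operatorname{ave}_{I\subset Q}(w_I\zeta_I)$ with bounded $w_I$. Here $\xi$ is the product of the block factors, so that $E\xi^2\le C$. The variables $\zeta_I$ are independent of $\xi$ and of each other. They have bounded means and $E\zeta_I^2\le C(n\delta^d)^{-2}$. The second moment of the term is therefore at most

$$C\{1+(\delta/\ell)^d(n\delta^d)^{-2}\}\le C/(n\delta^d).$$

Different blocks are independent, and their number is of order $nh^d$. So the whole average has standard deviation at most $Cs_n$, where

$$s_n=(n^2h^d\delta^d)^{-1/2}. \tag{4.4}$$

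*The estimator.* Let $\mathbf w(x)$ list the monomials of degree less than $\alpha$ in $(x-x_0)/h$, starting with $1$. For $\alpha=\infty$ take $\mathbf w=1$. Put

$$\hat{\mathbf D}=\operatorname{ave}_I\hat D_I\mathbf w(x_I)\mathbf w(x_I)^\top,\qquad\hat{\mathbf U}=\operatorname{ave}_I\hat U_I\mathbf w(x_I).$$

Let $\hat\theta$ be $[\hat{\mathbf D}^{-1}\hat{\mathbf U}]_1$, truncated to the range allowed by $\Theta_0$. Put $\hat\theta=0$ if $\hat{\mathbf D}$ is singular.

Write $\mathbf D,\mathbf U$ for the conditional means. The smallest eigenvalue of $\mathbf D$ is at least some $c>0$, because $D_I$ is bounded below and $h/\delta\to\infty$. If $\mathbf a^*$ lists the Taylor coefficients of $\theta$ at $x_0$, then (4.3) gives
$$|\mathbf U-\mathbf D\mathbf a^*|\le C(h^\alpha+b_n+\langle|R|\rangle_W).$$
Considering the event $\|\hat{\mathbf D}-\mathbf D\|\le c/2$ and its complement separately, we get

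$$|\hat\theta-\theta(x_0)|\le C\big(|\hat{\mathbf U}-\mathbf U|+\|\hat{\mathbf D}-\mathbf D\|+|\mathbf U-\mathbf D\mathbf a^*|\big).$$

Consequently,

$$E|\hat\theta-\theta(x_0)|\le C(h^\alpha+b_n+s_n+n^{-\rho_2}). \tag{4.5}$$

If $\beta/d\ge\rho_1$, take $\delta=\ell$ and $h=n^{-\rho_1/\alpha}$. The first three terms of (4.5) are then $O(n^{-\rho_1})$.

Otherwise take $h=n^{-\rho_3/\alpha}$ and $\delta/\ell\asymp n^{(\beta/d-\rho_3)/(\beta\wedge1)}$, which is possible by (2.3). Then $b_n\asymp n^{-\rho_3}$, and (1.3) and (4.4) give $s_n\asymp n^{-\rho_3}$. This proves Theorem 1. □

## 5. Proof of Theorem 2

We may assume $\varepsilon\le1/2$ and $\eta\le1$. In each part we construct two priors on $\mathcal P$, under which $\theta(x_0)$ equals $0$ and $\Delta$, respectively. An estimator with risk below $\Delta/16$ would, by Markov's inequality, yield a test with both error probabilities at most $1/8$. It therefore suffices to show that the two mixtures are at total variation distance at most $1/2$.

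Fix $\zeta\in C_c^\infty((-1,1)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]^d$. For a mesh $\ell$ and $j\in\mathbb Z^d$, define the *patch* and the *core*

$$B_j=\ell(j+[-1,1)^d),\qquad V_j=\ell(j+[-\tfrac12,\tfrac12)^d).$$

Only patches that meet $[0,1]^d$ are used. The *color* of $j$ is $j$ modulo $2$, so there are $N=2^d$ colors. The cores tile the space, and so do the patches of each color. Finally, put

$$\theta_1(x)=\Delta\zeta((x-x_0)/h),\qquad h=(C\Delta)^{1/\alpha},$$

with $C$ so large that $\theta_1\in\Sigma(\alpha,L)$. For $\alpha=\infty$, put $\theta_1\equiv\Delta$ and $h=1$.

### Proof of (i)

Take the uniform design, and compare $F_x=\varphi$ with $F_x=\Pi_{(\theta_1(x),0)}\varphi$. By Lemma 2 both laws are admissible, and they exceed $(1-\varepsilon)\varphi$. The squared Hellinger distance between the samples is at most $Cnh^d\Delta^2$. Take $\Delta=cn^{-\rho_1}$ with small $c$. □

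### Proof of (ii)

The design is uniform. Put

$$\ell=n^{-(1+\eta)/(2\beta+d)},\qquad A=c_1\ell^\beta,\qquad\Delta=c_2A^\gamma,\qquad r=\lceil2(2\beta+d)/\beta\rceil,$$

where $c_1,c_2\le1$ are small constants. Then $A^r\le n^{-2}$. Fix an integer $K\ge12Nr/\eta$. Constants may depend on $K$.

*Step 1: the priors.* For each color $l$ choose a set $S^l\subset[-1,1]$ of $K+2$ points, with all $N(K+2)$ numbers algebraically independent. The divided difference on $S^l$ annihilates polynomials of degree at most $K$. Its normalized positive and negative parts are probability measures $\pi_0^l,\pi_1^l$. They have disjoint supports $S_0^l,S_1^l$ and equal moments up to order $K$.

Under hypothesis $\iota\in\{0,1\}$, draw the coefficients $u_j$ independently from $\pi_\iota^l$, where $l$ is the color of $j$. The curves will be

$$\theta\equiv\iota\Delta,\qquad\nu(x)=A\sum_ju_j\zeta(x/\ell-j). \tag{5.1}$$

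For small $c_1$ we have $\nu\in\Sigma(\beta,L)$.

Fix $x$. It lies in one patch of each color. Hence $\nu(x)=A\,w\cdot u$, where $u\in\mathbb R^N$ lists the coefficients of these patches and $w=w(x)$ is as in Lemma 3. Take $(i,E)$ from that lemma. Let $q_x(u)$ be a polynomial in $u_i$, of degree at most $2N$, that equals $\iota$ on $E\cap S_\iota^i$ for $\iota=0,1$. Only finitely many polynomials are needed, so $|q_x|\le C$ on $[-1,1]^N$.

Say that $u$ has class $\iota$ if $u\in\prod_lS_\iota^l$. Join two such vectors, of equal or different classes, if $|w\cdot(u-u')|\le\delta$. Call the connected components *clusters*. The values $A\,w\cdot u$ of a cluster span an interval, and the intervals of different clusters are more than $\delta A$ apart. By (3.2), each cluster is of one of two kinds.

1. All its members have $u_i\in E$. Then $q_x(u)$ equals the class of $u$ throughout the cluster.
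2. The coordinate $u_i$ is constant and lies outside $E$. Then both the class and $q_x(u)$ are constant on the cluster.

*Step 2: a polynomial family.* There are distinct nonzero points $k_1,k_2$ at which the jumps of $(\psi',\chi')$ are linearly independent. Indeed, if both derivatives jump at some $k>0$, take $k$ and $-k$ and use parity. Otherwise take one jump point of each.

The corresponding corners of $\Psi(\cdot,\vartheta)$ lie at $y_a(\vartheta)=t+k_as$, in the original coordinates. The function $y_a$ is affine, and $\lambda_a=\partial_\nu y_a\in\{1,k_a\}$ is nonzero.

Let $\mathcal N=\{|\theta|\le A,\ |\nu|\le(N+1)A\}$. Let $b^\circ$ be a sum of two smooth bumps of width $CA$, centered at $k_1$ and $k_2$. We require $0\le b^\circ\le1$, $\|(b^\circ)'\|_1\le C$, and $b^\circ=1$ near $y_1(\mathcal N)\cup y_2(\mathcal N)$. Fix a probability density $e_0\in C_c^\infty$ and put

$$G=\varphi+Hb^\circ-\Big(H\int b^\circ\Big)e_0,\qquad H=C_1\Delta/A^2.$$

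We shall choose $C_1$ first and then take $c_2$ small, so that in particular $HA\le1$. As long as $HA\le1$, the constants in (5.2) and in Lemma 6 do not depend on $C_1$ or $c_2$.

Let $\mathbf c(\vartheta)=\mathbf E(\vartheta)^{-1}T(G;\vartheta)$. Split the integral $T(Hb^\circ;\vartheta)$ at the corners. For $\vartheta\in\mathcal N$ they lie where $b^\circ$ is constant. The integral is therefore smooth on $\mathcal N$, and its derivatives of each fixed order are $O(H)$. Its value and its gradient are $O(HA)$, because $\Psi$ is bounded and Lipschitz. Hence the Taylor polynomial $\tilde{\mathbf c}$ of $\mathbf c$ at $0$, of degree $r$, satisfies on $\mathcal N$

$$|\mathbf c-\tilde{\mathbf c}|\le CA^r,\qquad|\tilde{\mathbf c}|\le C(A+HA),\qquad\|\nabla\tilde{\mathbf c}\|\le C,\qquad\|\nabla^q\tilde{\mathbf c}\|\le C/A\quad(q\ge2). \tag{5.2}$$

For every $u\in[-1,1]^N$ define

$$F_{x,u}=G+\mu_x-e\cdot\tilde{\mathbf c}\big(\Delta q_x(u),\,A\,w\cdot u\big). \tag{5.3}$$

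The function $\mu_x$, constructed in the next step, depends neither on $u$ nor on the hypothesis. For small $c_2$, the argument of $\tilde{\mathbf c}$ lies in $\mathcal N$. If $u$ has class $\iota$ and $\nu=A\,w\cdot u$, then

$$T(F_{x,u};\iota\Delta,\nu)=T(\mu_x;\iota\Delta,\nu)-D(\nu)+O(A^r), \tag{5.4}$$

where

$$D(\nu)=\mathbf E(\iota\Delta,\nu)\{\tilde{\mathbf c}(\Delta q_x(u),\nu)-\tilde{\mathbf c}(\iota\Delta,\nu)\}.$$

On clusters of the first kind, $D=0$. On a cluster of the second kind, $D$ is a single smooth function of $\nu$. By (5.2) it satisfies

$$|D^{(q)}(\nu)|\le C\Delta A^{-q},\qquad 0\le q\le3,\quad|\nu|\le(N+1)A. \tag{5.5}$$

*Step 3: use of the corners.*

**LEMMA 6.** *Let $I\subset[-NA,NA]$ be an interval, let $\theta^*\in\{0,\Delta\}$, and let $D$ be smooth and satisfy (5.5). If $c_2$ is small, there is $\mu\in C_c^\infty$, supported where $b^\circ=1$, with*

$$\int\mu=0,\qquad|\mu|\le C\Delta/A^2,\qquad|\mu'|\le C\Delta/A^3,$$

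*such that*

- *$T(\mu;\theta^*,\nu)=D(\nu)+O(A^r)$ for $\nu\in I$;*
- *$T(\mu;\theta,\nu)=O(A^r)$ for $\theta\in\{0,\Delta\}$, $|\nu|\le NA$ and $\operatorname{dist}(\nu,I)\ge\delta A$.*

PROOF. We seek $\mu=W_1^{(r+2)}+W_2^{(r+2)}$, where $W_a$ is given by

$$W_a(y_a(\theta^*,Az))=\Delta A^r\omega_a(z).$$

Let $\mathbf j_{aq}$ be the jump at $k_a$ of the $q$th derivative of $\Psi(\cdot,0)$. Integration by parts gives, for $\vartheta\in\mathcal N$,

$$T(\mu;\vartheta)=\sum_{a=1}^2\sum_{q=1}^{r+1}(-1)^{q+1}s^{-q}\,\mathbf j_{aq}\,W_a^{(r+1-q)}(y_a(\vartheta))+O(\|W_1\|_1+\|W_2\|_1). \tag{5.6}$$

At $\vartheta=(\theta^*,Az)$, the double sum equals $D(Az)$ if

$$\sum_{a,q}(-1)^{q+1}s^{-q}A^{q-1}\lambda_a^{q-r-1}\,\mathbf j_{aq}\,\omega_a^{(r+1-q)}(z)=D(Az)/\Delta.$$

This is a linear differential system of order $r$ for $(\omega_1,\omega_2)$. Its leading matrix has columns $s^{-1}\lambda_a^{-r}\mathbf j_{a1}$, and so has a bounded inverse. The coefficients and the right side are bounded, together with three derivatives. The solution with zero initial data at $z=0$ therefore has bounded derivatives up to order $r+3$ on $|z|\le N+1$.

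Multiply this solution by a smooth cutoff that equals one near $I/A$ and vanishes at distance $\delta/2$ or more from $I/A$. The bounds on $\mu$ and the first assertion follow, since the remainder in (5.6) is $O(\Delta A^{r+1})$.

For the second assertion, note that changing $\theta$ by $\Delta$ moves $y_a$ as far as a change of $\nu$ by at most $C\Delta$ does. For small $c_2$ this is less than $\delta A/2$. So $y_a(\theta,\nu)$ lies outside the support of $W_a$, and only the remainder in (5.6) is left. □

Let $\mu_x$ be the sum of these functions over the boundedly many clusters of the second kind, with $\theta^*=\iota\Delta$ for a cluster of class $\iota$. The construction is Borel in $x$ if the cutoffs are indicators of intervals convolved with a fixed mollifier. Choose $C_1$ so that $|\mu_x|\le Hb^\circ$.

For small $c_2$ and large $n$, every $F_{x,u}$ is now a probability density that exceeds $(1-\varepsilon/2)\varphi$. The difference $g=F_{x,u}-\varphi$ satisfies

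$$\|g\|_1\le C(A+\Delta/A),\qquad\|g'\|_1\le C(A+\Delta/A^2).$$

Thus both quantities in Lemma 2(b) are at most $Cc_2+o(1)$.

By (5.4) and Lemma 6, $T(F_{x,u};\iota\Delta,\nu(x))=O(n^{-2})$ for all $x$ under hypothesis $\iota$. Replace $F_{x,u}$ by $\Pi_{(\iota\Delta,\nu(x))}F_{x,u}$. The resulting laws belong to $\mathcal F_\gamma$, exceed $(1-\varepsilon)\varphi$, and have exactly the curves (5.1). The replacement changes the law of the sample by $O(1/n)$ in total variation. We may therefore compare the mixtures formed from (5.3).

*Step 4: comparison of the mixtures.* Formula (5.3) is the same under both hypotheses and is defined for all $u$. So we can change the law of the coefficients one at a time.

Fix all coefficients except $u_j=v$. The density of one observation is $p_0(1+g_v)$, where $p_0$ corresponds to $v=0$. The function $g_v$ has mean zero under $p_0$ and vanishes for $x\notin B_j$. By (5.2) it is bounded by $CA$. It is a polynomial in $v$ of degree at most $2Nr$, and this degree does not depend on $K$.

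With $l$ the color of $j$, expand

$$\int\prod_{i=1}^n\{1+g_v(X_i,Y_i)\}\,(\pi_1^l-\pi_0^l)(dv)$$

over subsets of the observations. The terms are orthogonal in $L^2(p_0^{\otimes n})$. Those with at most $K/(2Nr)$ factors vanish by moment matching. Since $nA^2\ell^d\le n^{-\eta}$, the squared norm is at most

$$4\sum_{k>K/(2Nr)}\frac{(CnA^2\ell^d)^k}{k!}\le Cn^{-6}.$$

Each change therefore costs $O(n^{-3})$ in total variation. There are $O(\ell^{-d})=O(n^2)$ changes, so the distance between the mixtures tends to zero. We obtain $R_n\ge cn^{-(1+\eta)\rho_2}$. As $\eta$ is arbitrary, (ii) follows. □

### Proof of (iii)

By (i) we may assume $\rho_3<\rho_1$. We shall choose $\ell\le h$ and $\tau\le1/2$ such that $n\ell^d\le n^{-\eta_0}$ for a fixed $\eta_0>0$. Fix integers $K>1/\eta_0$ and $r\ge2d/\beta$, so that $\ell^{\beta r}\le n^{-2}$. Let $\Lambda$ be as in Lemma 4.

*Step 1: a change of target as a mixed derivative.* Let $\mathcal G=\operatorname{span}(e_1,\dots,e_4)$. Let $\mathcal B$ be the finite-dimensional space of $\mathcal G$-valued polynomials $b(\nu)$ of degree at most $r$. Put

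$$P^\theta(b,\nu)=\Pi_{(\theta,\nu)}(\varphi+b(\nu)),$$

and let $P(b,\nu)$ be the Taylor polynomial in $\nu$, of degree $r$, of $P^0(b,\nu)$. Both are affine in $b$.

We claim that for bounded $b$ and small $\theta$ there are $g_1,g_2\in\mathcal B$, continuous in $(\theta,b)$ and of norm $O(|\theta|)$, such that

$$P^\theta=P+g_1\cdot\partial_bP+g_2\cdot\partial_b\partial_\nu P+O(|\nu|^r), \tag{5.7}$$

with remainder in $\mathcal G$.

Write $\Pi_\nu=\Pi_{(0,\nu)}$ and $D(\nu)=P^\theta(b,\nu)-P^0(b,\nu)$. The function $D$ takes values in $\mathcal G$, and its derivatives of each order are $O(|\theta|)$. Try $g_2(\nu)=c_3(\nu)e_3+c_4(\nu)e_4$. Differentiation of the identity $T(\Pi_\nu g_2(\nu);0,\nu)=0$ gives

$$T(\partial_\nu[\Pi_\nu g_2(\nu)];0,\nu)=-\mathbf E_1(\nu)\,(c_3(\nu),c_4(\nu))^\top.$$

Here the columns of $\mathbf E_1(\nu)$ are $(\partial_\nu T)(\Pi_\nu e_{2+a};0,\nu)$, and $\mathbf E_1(0)$ is the identity by Lemma 2.

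Choose $c_3,c_4$ so that the right side equals $T(D(\nu);0,\nu)$. Then $g_1=D-\partial_\nu[\Pi_\nu g_2]$ satisfies $\Pi_\nu g_1=g_1$, and hence
$$D=\Pi_\nu g_1+\partial_\nu[\Pi_\nu g_2].$$
Replacing $g_1,g_2$ by their Taylor polynomials of degree $r$ proves (5.7).

*Step 2: the experiment.* The *state* of patch $j$ is a triple $\omega_j=(p_j,b_j,u_j)$. Here $p_j:B_j\to\mathbb R$ and $b_j:V_j\to\mathcal B$ are bounded Borel functions, and $u_j$ is a polynomial on $\mathbb R^d$ of degree at most $K$. We use supremum norms for the first two components and a coefficient norm for the third. States range over the ball $\Omega$ of small radius $c_1$ about $\omega^\circ=(1,0,0)$.

Put $\nu_j(x)=\ell^\beta(u_j\zeta)(x/\ell-j)$ and $\nu=\sum_j\nu_j$. For $x\in V_j$ define

$$G_x=\Big(\prod_{j':\,x\in B_{j'}}p_{j'}(x)\Big)\,P^{\theta(x)}(b_j(x),\nu(x)), \tag{5.8}$$

where $\theta=0$ under hypothesis 0 and $\theta=\theta_1$ under hypothesis 1. For small $c_1$, the law with joint density proportional to $G_x(y)$ belongs to $\mathcal P$, by Lemma 2(b). Its curves are $\theta$ and $\nu$, and its conditional densities exceed $(1-\varepsilon)\varphi$.

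To avoid the normalizing constant, consider $3n$ observations with uniform $X$. Given $X=x$, let $Y$ have subdensity $G_x/2$ on $\mathbb R$, and otherwise equal an extra symbol $*$. With probability tending to one, uniformly in the states, at least $n$ responses are real. The first $n$ such observations are a sample from the law just described. It thus suffices to bound the total variation distance in this enlarged experiment.

At a cost of $O(1/n)$ in total variation, we drop the remainder of (5.7) from (5.8). For small $c_1$, the conditional densities of $Y$ with respect to $(\varphi+\delta_*)/2$ lie in $[1/2,3/2]$.

*Step 3: the priors on one patch.* Fix $j$ and omit it from the states. A *test function* is a function

$$\Gamma(\omega)=\Big(\prod_{i=1}^kp(x_i)\Big)\,\mathsf f\big((b_i)_{x_i\in V_j},(\nu_i)_{i\le k}\big),\qquad b_i=b(x_i),\quad\nu_i=\ell^\beta(u\zeta)(z_i).$$

Here $0\le k\le K$, the points $x_i=\ell(j+z_i)\in B_j$ are distinct, and $\mathsf f$ is a polynomial that is affine in each $b_i$ and has degree at most $r$ in each $\nu_i$.

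For fixed Borel functions $g_1,g_2:V_j\to\mathcal B$ of norm at most $C\Delta$, let the operator

$$\mathcal L=\sum_{i:\,x_i\in V_j}\big\{g_1(x_i)\cdot\partial_{b_i}+\xi^{(i)}g_2(x_i)\cdot\partial_{b_i}\partial_{\nu_i}\big\},\qquad\xi^{(i)}=\xi_k(z_i;(z_l)_{l\ne i}),$$

act on $\mathsf f$. It maps test functions to test functions.

We claim that for each $\omega\in\Omega$ there is a countably supported signed measure $\mathsf L(\omega,\cdot)$ on $\Omega$ such that, for all test functions simultaneously,

$$\int\Gamma\,d\mathsf L(\omega,\cdot)=\mathcal L\Gamma(\omega),\qquad\|\mathsf L(\omega,\cdot)\|\le C\Delta\Lambda^K/(\tau\ell^\beta). \tag{5.9}$$

The $g_1$ term is the derivative in the direction $(0,g_1,0)$, so Lemma 5 applies to it directly.

For the $g_2$ term, fix $1\le k'\le K$, functions $w_1,\dots,w_{k'}$ of $z$ bounded by one, and a monomial $z^{\mathbf m}$ of degree at most $K$. Put $w=1+\sum_{l=2}^{k'}s_lw_l$ with $0\le s_l\le1/(2K)$, and let $0\le s_0\le1$. Differentiate $\Gamma$ at the point $(s_0pw,b,u)$ in the directions $(0,w_1g_2/w,0)$ and $(0,0,z^{\mathbf m})$. The result is

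$$s_0^k\,\ell^\beta\prod_ip(x_i)\sum_{i:\,x_i\in V_j}\ \sum_{i'=1}^kw_1(z_i)\Big(\prod_{l\ne i}w(z_l)\Big)z_{i'}^{\mathbf m}\zeta(z_{i'})\ g_2(x_i)\cdot\partial_{b_i}\partial_{\nu_{i'}}\mathsf f. \tag{5.10}$$

By Lemma 5, this functional is represented by a measure of norm $O(\Delta)$.

Expression (5.10) is a polynomial of bounded degree in $s_0,s_2,\dots,s_{k'}$. By interpolation on a fixed grid, its coefficient of $s_0^{k'}s_2\cdots s_{k'}$ is also represented by a measure of norm $O(\Delta)$. That coefficient is zero unless $k=k'$. If $k=k'$, it is obtained by replacing $\prod_{l\ne i}w(z_l)$ with the sum over all assignments of $w_2,\dots,w_k$ to the points other than $z_i$.

Now expand the coefficient of $z^{\mathbf m}$ in $\xi_{k'}\mathcal C$ into products, as in Lemma 4. Add the corresponding measures over this expansion and over $\mathbf m$, and divide by $(k'-1)!\,\ell^\beta$. By symmetry, the pair $(i,i')$ receives the weight $\xi^{(i)}\mathcal C_i(z_{i'})\zeta(z_{i'})$, where $\mathcal C_i$ is the cardinal polynomial at $z_i$. This weight equals $\xi^{(i)}I(i=i')$, because $\zeta(z_i)=1$ for $x_i\in V_j$. Summation over $k'$ proves (5.9).

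Suppose now that

$$\Delta\le c\,\tau\ell^\beta\Lambda^{-K} \tag{5.11}$$

with $c$ small. Then the kernel $\sum_{q=1}^K\mathsf L^q/q!$ has norm at most $1/2$. It represents $e^{\mathcal L}-1$ on test functions, since $\mathcal L^{K+1}=0$ on them.

Let $\mathsf M(\omega,\cdot)$ be this kernel started at $\omega=(p,b,u)$, where $g_1(x),g_2(x)$ are taken from (5.7) at $(\theta_1(x),b(x))$. These two functions are held fixed when the powers of $\mathsf L$ are formed.

Suppose that $\mathsf f=\prod_i\mathsf f_i$, where $\mathsf f_i$ depends only on the variables at $x_i$. The summands of $\mathcal L$ commute, and each has square zero on test functions. Hence

$$\Gamma(\omega)+\int\Gamma\,d\mathsf M(\omega,\cdot)=\prod_ip(x_i)\big\{\mathsf f_i+g_1(x_i)\cdot\partial_b\mathsf f_i+\xi^{(i)}g_2(x_i)\cdot\partial_b\partial_\nu\mathsf f_i\big\}, \tag{5.12}$$

where the derivative terms are absent for $x_i\notin V_j$. The case $k=0$ shows that $\mathsf M(\omega,\cdot)$ has mass zero.

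Let $\pi_1$ be the probability measure proportional to $\sum_{q\ge0}\delta_{\omega^\circ}|\mathsf M|^q$. It has countable support and satisfies $\pi_1|\mathsf M|\le\pi_1$. Therefore

$$\pi_0=\pi_1+\pi_1\mathsf M$$

is also a probability measure. Under hypothesis $\iota$, draw the states independently, each from the measure $\pi_\iota$ of its patch. If $\theta_1$ vanishes on $V_j$, take $\pi_0=\pi_1=\delta_{\omega^\circ}$.

*Step 4: comparison of the mixtures.* We pass from hypothesis 0 to hypothesis 1 in $N$ stages. At each stage, for all patches of one color, we replace $\pi_0$ by $\pi_1$ and set $\theta=\theta_1$ on their cores. The intermediate laws need not belong to $\mathcal P$.

At a given stage, condition on the design and on the states of the other colors. The responses in different patches of the current color are then independent. The probability that some patch contains more than $K$ design points is at most $Cn(n\ell^d)^K=o(1)$, and we discard this event.

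Before the stage, the conditional density of a response at $x_i\in B_j$ has the form

$$2I(y_i=*)+p(x_i)\,\mathsf f_i,$$

where, for each $y_i$, the function $\mathsf f_i$ is a factor as in (5.12). By (5.7) and (5.8), the stage replaces $\mathsf f_i$ by the expression in braces in (5.12), with $1$ in place of $\xi^{(i)}$.

Expand the product of these densities over subsets of the points of the patch, and apply (5.12) to each subset. The two mixture densities of the patch coincide if $\xi^{(i)}=1$ for every subset and each of its points. Otherwise they differ by $O(\Delta)$. As both are bounded below, their squared Hellinger distance is then $O(\Delta^2)$.

Since $\xi_1=1$, Lemma 4 bounds the probability of the second case by

$$C\sum_{k=2}^K(n\ell^d)^k\tau^d\Lambda^K\le C(n\ell^d)^2\tau^d\Lambda^K.$$

Only $O((h/\ell)^d)$ patches are changed, and squared Hellinger distances are subadditive over products. The total variation distance between the two hypotheses is therefore at most

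$$C\big\{\Delta^{2+d/\alpha}\,n^2(\tau\ell)^d\Lambda^K\big\}^{1/2}+o(1). \tag{5.13}$$

It remains to choose the parameters. By (2.3), $\beta/d<\rho_3<\rho_1$. In particular, $\beta<\alpha$.

If $\beta\le1$, take
$$\tau=1/2,\qquad\ell=n^{-\rho_3/\beta},\qquad\Delta=c'n^{-\rho_3}.$$
Then $n\ell^d$ is a negative power of $n$, and $\ell=o(h)$. For small $c'$, condition (5.11) holds and (5.13) is at most $1/2$.

If $\beta>1$, take
$$\tau=n^{\beta/d-\rho_3},\qquad\ell=n^{-(1+\eta)/d},$$
and define $\Delta$ by equality in (5.11). Then $n\ell^d=n^{-\eta}$. Also $\ell=o(h)$, because $\rho_3/\alpha<1/d$ and $\beta<\alpha$. By (1.3), the expression in braces in (5.13) is $O(n^{-\eta})$. Finally,
$$\Delta=c\,n^{-\rho_3-\eta\beta/d}\Lambda^{-K}\ge cn^{-\rho_3-\eta},$$
because $\beta/d<1/2$. This proves (iii) and completes the proof of Theorem 2. □

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

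ATHEY, S., TIBSHIRANI, J. and WAGER, S. (2019). Generalized random forests. *Ann. Statist.* **47** 1148–1178.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

CARROLL, R. J., RUPPERT, D. and WELSH, A. H. (1998). Local estimating equations. *J. Amer. Statist. Assoc.* **93** 214–227.

CHICHIGNOUD, M. and LEDERER, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.

DOBRIBAN, E., MUKHERJEE, R., ROBINS, J. M. and WANG, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

GAO, Z. and HAN, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Adv. Neural Inf. Process. Syst.* **33**.

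HALL, P. and CARROLL, R. J. (1989). Variance function estimation in regression: The effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51** 3–14.

HÄRDLE, W. and TSYBAKOV, A. B. (1988). Robust nonparametric regression with simultaneous scale curve estimation. *Ann. Statist.* **16** 120–135.

HOU, Y. and LI, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.

JIN, S., SU, L. and XIAO, Z. (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory* **31** 1153–1191.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. and WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

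ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS, Beachwood, OH.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
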